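# A SQUARE-ROOT LAW FOR DEPTH-PARALLEL PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Search over a long horizon is slow because it is sequential. Depth-parallel methods such as POLISH cut a horizon of $T$ steps into segments of length $t$, search all segments at once, combine the results, and repeat. Whether this saves time depends on how many rounds are needed. We determine the exponent for control with convex costs: it is $1/2$ in the number of segments $T/t$. A price-based interior-point method finds an $\epsilon$-optimal trajectory in $O(\sqrt{dT/t}\,\log(dT/\epsilon))$ rounds, where $d$ is the state dimension. Our main result is that, for every $\delta>0$, every method needs $(T/t)^{1/2-\delta}$ rounds up to polylogarithmic factors, even to choose its first move. This already holds in polylogarithmic dimension, at inverse-polynomial accuracy, and with known dynamics. The bound is unconditional. It allows unlimited computation within segments and between rounds, and requires only that the searches return polynomially many bits. If a round takes time $\tau+t$, the best segment length is therefore about $\tau$, and the best running time is about $\sqrt{T\tau}$.

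## 1 INTRODUCTION

Combining search with learned policies has produced strong agents (Silver et al., 2017; Anthony et al., 2017). It also makes training slow. A demonstration of $T$ steps takes $T$ searches, and each must wait for the state chosen by the previous one.

*Policy Optimization by Local Improvement through Search* (POLISH) proposes a way around the wait. It rolls out the current policy, starts a short search from every $t$-th state, and runs these searches on separate machines. Its authors report a large wall-clock speedup. They also find that an intermediate $t$ beats both $t=1$ and $t=T$ on two of their three tasks. Their analysis does not bound the number of iterations, so it leaves open how much of the gain per iteration survives until a good plan is found.

The two ends of the range are easy to understand. With quadratic costs, each segment can be summarized by a small matrix, and one round is enough. With arbitrary costs, each segment can hide the location at which the next must be searched, and about $T/t$ rounds are needed.

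Convex costs, which underlie linear model predictive control, lie between these cases. Convexity allows a planner to average over candidate locations, and this defeats the obvious way of hiding them after a few segments. One might therefore hope that polylogarithmically many rounds suffice in low dimension. We show that they do not, and we identify the correct rate.

The paper makes three contributions:

- A lower bound of $(T/t)^{1/2-\delta}$ rounds, up to polylogarithmic factors, for every depth-parallel planner (Theorem 2). It rests on a recursive convex encoding of pointer chasing that remains accurate over many steps.
- An algorithm, assembled from known interior-point tools, that attains the exponent $1/2$ (Theorem 1).
- A proof that an intermediate segment length is polynomially faster than both extremes when rounds carry a polynomial, sublinear overhead (Corollary 1).

## 2 RELATED WORK

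**Parallel Planning.** Finite-state deterministic control and linear-quadratic control can be parallelized in time with depth logarithmic in the horizon (Särkkä & García-Fernández, 2023). Overlapping segments give fast local convergence when sensitivity decays exponentially along the horizon (Na et al., 2022). We assume neither a short description of the costs nor such decay.

Known obstacles to parallel planning include complexity-theoretic hardness (Papadimitriou & Tsitsiklis, 1987; Liu et al., 2025) and the time information takes to cross a network (Shihab, 2026). Our bound needs no complexity assumption, and our coordinator hears from every segment in every round.

**Rounds in Convex Optimization.** The lower bounds of Nemirovski (1994), Arjevani & Shamir (2015) and Bubeck et al. (2019) use functions whose dimension is at least the number of rounds. In our instances, each cost has polylogarithmic dimension while the number of rounds is polynomial. Assadi et al. (2019) apply round elimination to low-dimensional linear programs, with a trade-off that covers logarithmically many rounds. Deza et al. (2008) prove a nearly square-root lower bound for methods that follow a central path.

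For sums of low-dimensional convex functions, Dong et al. (2022) obtain a nearly linear *total* number of oracle calls. As far as we know, no lower bound on *rounds* that is polynomial in the number of summands was known for unrestricted algorithms in this setting.

**Tools.** Our algorithm is interior-point Lagrangian decomposition (Necoara & Suykens, 2009) with the entropic barrier (Bubeck & Eldan, 2015). Abernethy & Hazan (2016) relate that barrier to annealing. Proposition 3 is a standard pointer-chasing argument in the style of Nisan & Wigderson (1993). Our construction uses Reed–Solomon codes, and its case splits resemble conditioning in lift-and-project relaxations (Sherali & Adams, 1990). The new ingredient is the recursion in Section 5.2.

## 3 BACKGROUND & PRELIMINARIES

**Convex Control.** A trajectory is a sequence of states $x_0,\dots,x_T\in[0,1]^d$, and an action selects the next state. The cost of a trajectory is

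$$J(x)=\sum_{i=1}^T c_i(x_{i-1},x_i),$$

where each $c_i$ is convex and $1$-Lipschitz in the $\ell_1$ norm. A prescribed initial state can be absorbed into $c_1$. Linear dynamics and convex constraints with bounded Lagrange multipliers can be included through exact penalties and rescaling.

A trajectory is *$\epsilon$-optimal* if its cost is at most $\min J+\epsilon$. A state $x_1$ is an *$\epsilon$-optimal first move* if some $\epsilon$-optimal trajectory visits it at step 1.

**Depth-Parallel Planners.** A planner with segment length $t$ has a coordinator that knows $T$ and $d$ but not the costs. In each *round* it issues a batch of *jobs* and receives all their outputs. A job specifies a window of at most $t$ consecutive steps, an output length, and an arbitrary function of the costs in that window.

Windows may overlap, randomness is allowed, and computation is unrestricted. The planner has *budget* $W$ if its jobs return at most $W$ bits over the whole run.

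This model contains POLISH, with $t$ counting the lookahead of its search. Transitions are known, so the coordinator can roll out policies and train networks for free. It can collect the returns of full rollouts in one round. A tree search guided by the current networks is a job. So is exact optimization of a segment under any terminal value function, or evaluation of derivatives of a local barrier, when the answer is reported to finite precision.

**Notation.** Throughout, $m=\lceil T/t\rceil$. We write $\|v\|_H=\sqrt{v^\top Hv}$, and $\operatorname{cone}$ denotes the set of nonnegative combinations.

## 4 THE PRICE-COORDINATED SEARCH ALGORITHM

Section 4.1 gives the planner, and Section 4.2 describes the search that it runs on each segment.

### 4.1 MAIN ALGORITHM

Cut the horizon into $m$ segments. Let $z_i\in[0,1]^{2d}$ hold the two endpoints of segment $i$, and let $f_i(z_i)$ be the least cost of joining them. Each $f_i$ is convex and $1$-Lipschitz. Put $D=2dm$ and $f(z)=\sum_i f_i(z_i)$.

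Let $Az$ list the differences between the end of each segment and the start of the next. Then $\min J=\min\{f(z):Az=0\}$. The coordinator places prices $\theta$ on these differences, which act as linear value functions at the cuts. At inverse temperature $\beta$ they define the density

$$\mu_{\beta,\theta}(z)\propto e^{-V(z)},\qquad V(z)=\beta f(z)+\langle\theta,Az\rangle,\qquad z\in[0,1]^D.$$

This density is a product over segments. Its mean $\bar z$ and block-diagonal covariance $\Sigma$ can therefore be collected in one round. The jobs report them with enough bits that

$$\|\hat z-\bar z\|_{\Sigma^{-1}}\le 1/200,\qquad 0.99\,\Sigma\preceq\hat\Sigma\preceq1.01\,\Sigma.\tag{1}$$

---

**Algorithm 1** Price-Coordinated Search

1. **Input:** segment length $t$, accuracy $\epsilon\in(0,1)$.
2. Set $\beta\leftarrow1/(20D)$, $\theta\leftarrow0$ and $\alpha\leftarrow1/(50\sqrt{D+1})$.
3. In one round, obtain $\hat z$ and $\hat\Sigma$ for $\mu_{\beta,\theta}$.
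4. Set $\Delta\leftarrow(A\hat\Sigma A^\top)^{-1}A\hat z$.
5. If $\beta<20D/\epsilon$, set $\beta\leftarrow(1+\alpha)\beta$ and $\theta\leftarrow(1+\alpha)\theta+\Delta$, and go to Line 3.
6. Set $\tilde z\leftarrow\hat z-\hat\Sigma A^\top\Delta$.
7. In one round, find a best path between the endpoints $\tilde z_i$ of each segment. **Return** the concatenation.

---

### 4.2 SAMPLING AS THE LOCAL SEARCH

Each job is a soft search that favors endpoints with low priced cost. Our model permits it to compute the two moments exactly and round them, and Theorem 1 concerns this version. In an implementation, the moments can be estimated from independent samples drawn in parallel. Each factor is log-concave in dimension $2d$, so standard samplers apply (Lovász & Vempala, 2007).

## 5 THEORETICAL ANALYSIS

We first state the two bounds and their consequence for the segment length. We then describe the hard instances. All proofs are in the Appendix.

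### 5.1 THE SQUARE-ROOT LAW

**Theorem 1.** *Algorithm 1 returns an $\epsilon$-optimal trajectory after $O(\sqrt{md}\,\log(2md/\epsilon))$ rounds of $m$ jobs each. A job in Line 3 returns $O(d^2\log(2md/\epsilon))$ bits. A job in Line 7 returns $O(td\log(2Td/\epsilon))$ bits.*

No choice of search procedure or coordination rule improves the exponent of $m$.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $m\ge6$, $W\ge1$ and $\lambda=\max\{10,\lceil\log_2(mW)\rceil\}$. There is a distribution over convex control problems, of horizon $T$ and dimension at most $\lambda^C$, on which every planner with segment length $t$ and budget $W$ needs at least*

$$m^{1/2-\delta}/\lambda^C$$

*rounds to find a $\frac1{8m}$-optimal first move with probability at least $1/2$.*

The budget enters only through its logarithm, so even quasi-polynomially many machines do not change the exponent. Outside control, the theorem shows that the square-root iteration count of interior-point methods has the optimal exponent among all methods that access a sum of low-dimensional convex terms through such messages.

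Now suppose that a round takes time $\tau+t$. Here $t$ pays for searching a segment, and $\tau\ge 1$ pays for synchronization, rollouts and retraining.

**Corollary 1.** *Fix $\delta\in(0,1/2)$. There is a constant $C$ such that the following holds for all large $T$, with $d=\lceil(\log T)^C\rceil$, $\epsilon=1/(8T)$ and $W=T^2$. For every $1\le t\le T$, the least worst-case time to find an $\epsilon$-optimal trajectory with probability at least $1/2$ is within a factor $T^\delta$ of*

$$(\tau+t)\sqrt{T/t}.$$

For $\tau\le T$, this expression is smallest at $t=\tau$, where it equals $2\sqrt{T\tau}$. It is at least $\tau\sqrt T$ at $t=1$, and at least $T$ at $t=T$. Both extremes are thus polynomially slower whenever $\tau=T^c$ with $0<c<1$. This balance concerns running time, and is separate from the statistical balance discussed in the POLISH paper.

### 5.2 CONVEX CONSTRAINTS THAT CHASE POINTERS

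Let $U=\{0,1\}^{4\lambda}$ and fix $u_0\in U$. Draw independent uniformly random functions $F_1,\dots,F_L:U\to U$, and put $u_l=F_l(u_{l-1})$. We will build a control problem whose good first moves reveal $u_L$.

A convex constraint that accepts every pair $(u,F_l(u))$ must also accept mixtures of these pairs. In low dimension a mixture has many decompositions. The weight on wrong pointers can then grow by a fixed factor at each step, and an initially tiny error soon takes over.

Our remedy is to set wrong weight aside. We save the input, divide the work into $s$ stages, and run each stage separately for each value of a hash of the saved input. Different stages use different hashes. A wrong input collides with the correct one under few of them, so its weight is rarely amplified. This multiplies the number of pointer steps by $s$ and the number of constraints by about $s^2$. It leaves the amplification factor unchanged, so it can be repeated.

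**Parameters.** Set

$$s=\lambda^{\lceil2/\delta\rceil},\qquad B=\lambda^8s^2,\qquad K=\lfloor\log_B(m/6)\rfloor,\qquad L=s^K,$$

$$a=4\lambda^2,\qquad r=8a,\qquad \eta=\frac1{2s}.$$

Choose primes $q\in[sr,2sr]$ and $p\in[128as^2,256as^2]$. Put $\gamma=a/p$, so that $\gamma\le\eta/(64s)$.

**Words and Codes.** For $0\le k\le K$, let $\Omega_k=U^{K-k+1}$. A function on $U$ acts on a word by changing its last letter. The map $\mathrm{push}:\Omega_k\to\Omega_{k-1}$ repeats the last letter. The map $\mathrm{pop}:\Omega_{k-1}\to\Omega_k$ deletes the second-to-last letter.

Since $K+1\le\lambda$, a word $\omega$ has at most $a$ bits. Let $P_\omega$ be the polynomial with these bits as its coefficients. For distinct words of equal length, the polynomials agree at fewer than $a$ points modulo any prime. Define:

- hashes $h_j(\omega)=P_\omega(j)\bmod q$, for $1\le j\le sr$;
- a table $\psi(\omega)$ with entries $\psi(\omega)_{j,b}=\mathbf 1[h_j(\omega)\ne b]$, for $b\in\mathbb F_q$;
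- a sketch $\phi(\omega)\in\mathbb R^{\mathbb F_p\times\mathbb F_p}$, equal to $1/p$ at the positions $(i,P_\omega(i))$ and zero elsewhere.

Let $|X|$ be the sum of the entries of $X$. Let $e_\omega(X)$ be the sum of its entries outside the support of $\phi(\omega)$. Both are linear in $X$.

Suppose that $X=\sum_{\omega'}\nu(\omega')\phi(\omega')$, where $\nu\ge0$ is supported on words of the same length as $\omega$. Let $\mathrm{bad}=\sum_{\omega'\ne\omega}\nu(\omega')$. Then

$$(1-\gamma)\,\mathrm{bad}\le e_\omega(X)\le\mathrm{bad},\qquad\text{and hence}\qquad\mathrm{bad}\le(1+2\gamma)\,e_\omega(X).\tag{2}$$

**The Recursion.** A *level-$k$ system* is an ordered list of closed convex constraints. It has an input variable $X$, an output variable $Y$, and a list of $s^k$ functions on $U$. We write $F$ for the result of applying these functions in order.

At level $0$ there is one constraint:

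$$(X,Y)\in\operatorname{cone}\{(\phi(\omega),\phi(F\omega)):\omega\in\Omega_0\}.$$

At level $k\ge1$, divide the functions into $s$ consecutive groups of equal size. Introduce variables $X_0,\dots,X_s$ and $Q$, and list the following constraints.

1. *Open.* Require
$$(X,X_0,Q)\in\operatorname{cone}\{(\phi(\omega),\phi(\mathrm{push}\,\omega),\psi(\omega)):\omega\in\Omega_k\}.$$
2. *Split.* For each stage $i=1,\dots,s$, each $j$ with $(i-1)r<j\le ir$, and each $b\in\mathbb F_q$, introduce fresh variables $X',Y'$. Require, as one constraint,
$$X_{i-1}-X'\in\operatorname{cone}\{\phi((\omega,u)):\omega\in\Omega_k,\ u\in U,\ h_j(\omega)\ne b\},$$
$$X_i-Y'\ge0\ \text{entrywise},\qquad|X_{i-1}-X'|=|X_i-Y'|=Q_{j,b}.$$
Follow this constraint by a fresh level-$(k-1)$ system with input $X'$, output $Y'$, and the $i$-th group of functions.
3. *Close.* Require
$$(X_s,Y)\in\operatorname{cone}\{(\phi(\omega),\phi(\mathrm{pop}\,\omega)):\omega\in\Omega_{k-1}\}.$$

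Only level-$0$ constraints depend on the hidden functions, and each depends on just one.

An assignment is *$\zeta$-feasible* if all its entries lie in $[0,1]$ and the variables of each constraint lie within $\ell_1$ distance $\zeta$ of that constraint's feasible set.

**Proposition 1.** *Consider a level-$k$ system and any $\omega\in\Omega_k$.*

*(a) The zero assignment is $0$-feasible. There is also a $0$-feasible assignment with $X=\phi(\omega)$ and $Y=\phi(F\omega)$.*

*(b) Every $\zeta$-feasible assignment satisfies*

$$e_{F\omega}(Y)\le(1+\eta)\,e_\omega(X)+2\zeta(12s)^k.$$

The factor $1+\eta$ does not depend on $k$, although the system performs $s^k$ pointer steps. Few variables are in use at any point in the list, so they fit in a small state.

**Proposition 2.** *The functions $F_1,\dots,F_L$ define a convex control problem of horizon $T$ and dimension $(K(s+4)+2)p^2$ with two properties. The costs in each window of $t$ steps depend on at most one $F_l$, whose index is determined by the window. A fixed rule recovers $u_L$ from any $\frac1{8m}$-optimal first move.*

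**Proposition 3.** *Suppose that each job depends on at most one $F_l$, with the index determined when the job is issued. Then a planner with budget $W$ and fewer than $L$ rounds outputs $u_L$ with probability less than $1/2$.*

Theorem 2 follows by combining these statements.

## 6 CONCLUSION AND FUTURE WORK

For convex control, searching segments in parallel reduces the dependence on the number of segments from linear to square root. No method achieves a smaller exponent in the worst case. With a fixed overhead per round, this determines the best segment length up to arbitrarily small powers of the horizon.

Our bounds do not match in their dependence on $d$. Corollary 1 also charges every round for the same segment length. We leave open whether lengths that change between rounds, as the POLISH authors suggest, can beat $\sqrt{T\tau}$. Finally, the hard costs have descriptions longer than the message budget. This is unavoidable in our model, since otherwise one round would reveal the whole problem.

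## A PROOFS FROM SECTION 5

### Proof of Theorem 1

We use four published facts.

- **(F1)** If $e^{-V}$ is proportional to a log-concave density on $\mathbb R^n$, then $\mathbb EV\le\inf V+n$ and $\operatorname{Var}V\le n$ (see Fradelizi et al., 2016).
- **(F2)** A real log-concave variable $R$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(R\ge0)\ge1/e$ (Lovász & Vempala, 2007).
- **(F3)** Such a variable satisfies $|\mathbb ER^3|\le2$ (Bubeck & Eldan, 2015).
- **(F4)** Let $\Psi$ be self-concordant with constant $2$ and diverge at the boundary of its domain. Put $S=\nabla^2\Psi(\chi)\succ0$, and suppose that $\sigma=\|h\|_S<1$. Then $\chi+h$ is in the domain, $\nabla^2\Psi(\chi+h)\succeq(1-\sigma)^2S$, and
$$\|\nabla\Psi(\chi+h)-\nabla\Psi(\chi)-Sh\|_{S^{-1}}\le\frac{\sigma^2}{1-\sigma}.$$
This is the Hessian comparison of Nesterov & Nemirovskii (1994, Theorem 2.1.1) together with its integral along the step.

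We also use $\|Pv\|_{(PSP^\top)^{-1}}\le\|v\|_{S^{-1}}$, which holds for every $P$ of full row rank.

*The invariant.* Put $g=A\bar z$ and $H=A\Sigma A^\top$. We claim that every iteration has

$$\|g\|_{H^{-1}}\le0.1.\tag{3}$$

Under the uniform density, $Az$ has mean zero. Since $f$ varies by at most $D$, the initial density is within a factor $e^{1/20}$ of uniform. Take a linear function of $Az$ with variance $1$ under the uniform density. Its initial mean has absolute value at most $e^{1/20}-1$, and its initial variance is at least $e^{-1/20}$. This gives (3) at the start.

Assume (3). By (1), $\|A\hat z\|_{H^{-1}}\le0.105$, and

$$\|H\Delta-g\|_{H^{-1}}\le0.005+(1/0.99-1)\,0.105\le0.01.$$

Hence $\|\Delta\|_H\le0.11$.

Let $\mathcal E=\{w=(z,v):z\in[0,1]^D,\ v\ge f(z)\}$, and define

$$\Psi(\chi)=\log\int_{\mathcal E}e^{-\langle\chi,w\rangle}\,dw$$

for $\chi$ with positive last coordinate. Under the corresponding log-concave density, $\nabla\Psi=-\mathbb Ew$ and $S=\nabla^2\Psi=\operatorname{Cov}(w)$. By (F3), $\Psi$ is self-concordant. It diverges as the last coordinate of $\chi$ tends to zero.

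At $\chi=(A^\top\theta,\beta)$, the marginal of $z$ is $\mu_{\beta,\theta}$. Also, $\|\chi\|_S\le\sqrt{D+1}$ by (F1). Line 5 takes the step $h=\alpha\chi+(A^\top\Delta,0)$, so $\sigma\le0.02+0.11=0.13$. Apply (F4) and project by $w\mapsto Az$. The new mean mismatch $g'$ satisfies

$$\|g'\|_{H^{-1}}\le\|g-H\Delta\|_{H^{-1}}+\alpha\|\chi\|_S+\frac{\sigma^2}{1-\sigma}\le0.05.$$

The new covariance satisfies $H'\succeq0.87^2H$, so (3) is preserved.

*Points near the mean.* We claim that

$$\|z-\bar z\|_{\Sigma^{-1}}\le\tfrac14\quad\Longrightarrow\quad z\in[0,1]^D\ \text{ and }\ V(z)\le\min V+10D.\tag{4}$$

The set on the right is compact and convex. It has probability at least $0.9$, by (F1) and Markov's inequality. If $z$ lay outside it, a separating functional would give a standardized log-concave variable with $\Pr(R\ge1/4)\le0.1$. But (F2) gives $\Pr(R\ge1/4)\ge1/e-1/4>0.1$.

*The output.* By construction, $A\tilde z=0$. By (1) and (3),

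$$\|\tilde z-\bar z\|_{\Sigma^{-1}}\le0.005+0.105\sqrt{1.01/0.99}<\tfrac14.$$

Since $\min V\le\beta\min J$, statement (4) yields $f(\tilde z)\le\min J+10D/\beta\le\min J+\epsilon/2$. Rounding the interior coordinates to within $\epsilon/(4Td)$ adds at most $\epsilon/2$. The number of rounds is $O(\alpha^{-1}\log(D/\epsilon))$, as claimed.

*Message length.* At any iteration, the point $z^\circ=\bar z-\Sigma A^\top H^{-1}g$ satisfies $Az^\circ=0$ and the hypothesis of (4). The two coordinates compared in row $k$ of $A$ are equal at $z^\circ$. Move them to $0$ and $1$, in the order favored by $\theta_k$. This move has $\ell_1$ length $1$ and lowers $V$ by at least $|\theta_k|-\beta$. Hence $|\theta_k|\le\beta+10D$.

It follows that $V$ is $\Lambda$-Lipschitz in each coordinate, where $\Lambda=2\beta+10D=O(D/\epsilon)$. Conditional on the other coordinates, each coordinate has density at most $e\Lambda$, and so has variance at least $1/(12e^2\Lambda^2)$. Every unit vector has an entry of magnitude at least $D^{-1/2}$, so $\Sigma\succeq I/(12e^2D\Lambda^2)$. Therefore $O(\log(D/\epsilon))$ bits per entry suffice for (1). $\square$

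### Proof of Proposition 1

*(a)* Every constraint is homogeneous, so the zero assignment is feasible. The second claim is immediate at level $0$.

At level $k\ge1$, let $\omega_0=\mathrm{push}\,\omega$, and obtain $\omega_i$ from $\omega_{i-1}$ by applying the $i$-th group of functions. Every $\omega_i$ has the form $(\omega,u)$, and $\mathrm{pop}\,\omega_s=F\omega$. Set $X_i=\phi(\omega_i)$ and $Q=\psi(\omega)$.

In a split with $b=h_j(\omega)$, take $(X',Y')=(X_{i-1},X_i)$. In every other split, take $X'=Y'=0$. The open, split and close constraints hold, and the subsystems can be completed by induction.

*(b)* Put $\xi=2\zeta$. Suppose that a constraint implies a linear inequality whose coefficients have absolute value at most $2$. Then a $\zeta$-feasible assignment satisfies that inequality up to an additive $\xi$. We use this for each inequality derived from a constraint below.

Let $G$ be a map between two of the sets $\Omega_k$. Suppose that $(X,Y)$ is a nonnegative combination of pairs $(\phi(\omega'),\phi(G\omega'))$. Only terms with $\omega'\ne\omega$ contribute to $e_{G\omega}(Y)$, so (2) gives

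$$e_{G\omega}(Y)\le(1+2\gamma)\,e_\omega(X).\tag{5}$$

As $2\gamma\le\eta$, this proves the claim at level $0$.

Let $k\ge1$, keep the words $\omega_i$ from part (a), and write

$$e=e_\omega(X),\qquad e_i=e_{\omega_i}(X_i),\qquad Q_j=Q_{j,h_j(\omega)},$$

$$\bar e=(1+2\gamma)e+\xi,\qquad E=(12s)^{k-1}\xi.$$

All these quantities are nonnegative.

*The open constraint.* In an exact solution with coefficients $\nu$, the number $Q_j$ is the weight of the words $\omega'$ with $h_j(\omega')\ne h_j(\omega)$. Thus $Q_j\le\mathrm{bad}$. Each wrong word is counted for at least $sr-a$ indices $j$, and $a/(sr)=\eta/4$. By (2) and (5), our assignment therefore satisfies

$$e_0\le\bar e,\qquad Q_j\le\bar e,\qquad\bar Q:=\frac1{sr}\sum_{j=1}^{sr}Q_j\ge(1-\eta/4)\,e-\xi.\tag{6}$$

*One stage.* Fix a stage $i$ and one of its indices $j$. Consider the split with $b=h_j(\omega)$. Every generator of its cone is the sketch of a word other than $\omega_{i-1}$. By (2),

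$$e_{\omega_{i-1}}(X')\le e_{i-1}-(1-\gamma)Q_j+\xi.$$

The conditions on $X_i-Y'$ give

$$e_i\le e_{\omega_i}(Y')+Q_j+\xi.$$

The induction hypothesis gives

$$e_{\omega_i}(Y')\le(1+\eta)\,e_{\omega_{i-1}}(X')+E.$$

Combine these three inequalities, using $(1+\eta)(1-\gamma)\ge1+\eta-2\gamma$ and $\xi\le E$. We obtain

$$e_i\le(1+\eta)e_{i-1}-(\eta-2\gamma)Q_j+4E.$$

Since $Q_j\le\bar e$, this implies

$$e_i-\bar e\le(1+\eta)(e_{i-1}-\bar e)+\eta(\bar e-Q_j)+2\gamma\bar e+4E.\tag{7}$$

*All stages.* Average (7) over the $r$ indices of stage $i$, and iterate over $i$. The last three terms of (7) are nonnegative. Also $e_0\le\bar e$, $(1+\eta)^s\le2$ and $\eta s=1/2$. Hence

$$e_s-\bar e\le(\bar e-\bar Q)+4\gamma s\bar e+8sE.$$

By (6), $\bar e-\bar Q\le(2\gamma+\eta/4)e+2\xi$. Using $\bar e\le2e+\xi$ and $\gamma s\le\eta/64$, we find

$$e_s\le(1+12\gamma s+\eta/4)\,e+4\xi+8sE\le(1+\eta/2)\,e+10sE.$$

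*The close constraint.* By (5),

$$e_{F\omega}(Y)\le(1+2\gamma)e_s+\xi\le(1+\eta)\,e+12sE.$$

This completes the induction. $\square$

### Proof of Proposition 2

*The constraints.* List the two constraints

$$Y\in\operatorname{conv}\{\phi(u):u\in U\},\qquad X=\phi(u_0),$$

in this order. Follow them by the level-$K$ system for $F_1,\dots,F_L$.

Let $M_k$ be the length of a level-$k$ system. Then $M_0=1$ and

$$M_k=2+srq(1+M_{k-1})\le8s^2r^2M_{k-1}=2^{13}\lambda^4s^2M_{k-1}\le BM_{k-1}.$$

The full list has at most $B^K+2\le m$ constraints. Place the $n$-th constraint at step $1+(n-1)t$, which is at most $T$. Any window of $t$ steps contains at most one constraint.

*The state.* Call a variable *alive* from the first to the last step whose constraint mentions it. Each variable has at most $p^2$ entries, since $srq\le p^2$. Divide the state into slots of $p^2$ coordinates.

Reserve two slots for the outer $X$ and $Y$. At each level $k\ge1$, reserve $s+4$ slots for $X_0,\dots,X_s,Q,X',Y'$. Different systems at the same level occupy disjoint stretches of the list. So do the different splits of one system, taken with their subsystems. Variables that share a slot are therefore never alive together.

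*The costs.* Define $c_i(x_{i-1},x_i)$ as half the sum of two terms:

- the $\ell_1$ distance between $x_{i-1}$ and $x_i$, restricted to variables alive at both steps;
- if step $i$ carries a constraint, the $\ell_1$ distance from the relevant slots of $x_i$ to its feasible set.

These costs are convex, nonnegative and $1$-Lipschitz. By Proposition 1(a), $\min J=0$.

*Decoding.* Take a trajectory of cost at most $1/(8m)$. Assign to each variable the contents of its slot at the first step when it is alive. In particular, $Y$ is read from $x_1$. By the triangle inequality, this assignment is $\zeta$-feasible with $\zeta=1/(4m)$.

Put $\xi=2\zeta$. The input constraint gives $e_{u_0}(X)\le\xi$. Since $(12s)^K\le B^K\le m/6$, Proposition 1(b) gives

$$e_{u_L}(Y)\le2\xi+m\xi/6\le1/4.$$

For any $u\ne u_L$, the convex-hull constraint and (2) give

$$e_u(Y)+e_{u_L}(Y)\ge1-\gamma-\xi>1/2.$$

Thus $u_L$ is the unique minimizer of $u\mapsto e_u(Y)$. $\square$

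### Proof of Proposition 3

Fix all random coins. By adding empty rounds, assume that there are exactly $L-1$ rounds. Let $N=|U|$. Let $Z_n$ consist of the outputs of the first $n$ rounds together with $u_1,\dots,u_n$.

The event that $Z_n$ takes a given value is an intersection of events that each involve a single $F_l$. The functions therefore remain independent given $Z_n$.

Let $\rho_n$ be the expected total variation distance between the law of $u_{n+1}$ given $Z_n$ and the uniform law. Then $\rho_0=0$.

For $1\le n<L$, let $O$ be the outputs of the round-$n$ jobs on $F_{n+1}$, and put $R=(Z_{n-1},O)$. Given $Z_{n-1}$, the pair $(F_{n+1},O)$ is independent of $u_n$ and the other round-$n$ outputs, taken together. This has two consequences:

- The law of $u_{n+1}$ given $Z_n$ is the law of $F_{n+1}(u)$ given $R$, evaluated at $u=u_n$.
- The law of $u_n$ given $R$ equals its law given $Z_{n-1}$.

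Let $v(R,u)\in[0,1]$ be the total variation distance between the law of $F_{n+1}(u)$ given $R$ and the uniform law. The two consequences give

$$\rho_n=\mathbb E\,v(R,u_n)\le\rho_{n-1}+\frac1N\sum_u\mathbb E\,v(R,u).$$

The entries of $F_{n+1}$ are independent before conditioning. Moreover, $R$ is a function of at most $W$ returned bits and $L$ pointers. Measuring mutual information in nats,

$$\sum_uI(F_{n+1}(u);R)\le I(F_{n+1};R)\le W\ln2+L\ln N\le4\lambda2^\lambda,$$

where we used $W,L\le2^\lambda$. The Pinsker and Jensen inequalities now give $\rho_n\le\rho_{n-1}+\sqrt{2\lambda2^{-3\lambda}}$.

The planner's answer is a function of $Z_{L-1}$. Its success probability is therefore at most

$$1/N+\rho_{L-1}\le2^{-4\lambda}+\sqrt{2\lambda2^{-\lambda}}<1/2,$$

because $\lambda\ge10$. Averaging over the coins completes the proof. $\square$

### Proof of Theorem 2

By Propositions 2 and 3, at least $L$ rounds are needed. Write $\kappa=\lceil2/\delta\rceil$. Then

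$$\log_Bs=\frac{\kappa}{2\kappa+8}\ge\frac12-\delta,$$

and so

$$L\ge\frac{(m/6)^{\log_Bs}}{s}\ge\frac{m^{1/2-\delta}}{3\lambda^\kappa}.$$

The dimension is $(K(s+4)+2)p^2=O(\lambda^5s^5)$. Both claims follow with $C=O(1/\delta)$. $\square$

### Proof of Corollary 1

Theorem 1 uses $\sqrt m\operatorname{polylog}T$ rounds and $T^{3/2}\operatorname{polylog}T$ bits. For large $T$ this is within the budget, and it gives the upper bound.

For $m\ge6$, apply Theorem 2 with $\delta/2$ in place of $\delta$. Here $\lambda=O(\log T)$ and $1/(8T)\le1/(8m)$. Choose $C$ large enough that the hard instances fit in dimension $d$, padding them with unused coordinates. For large $T$, at least $T^{-\delta}\sqrt{T/t}$ rounds are then needed. For $m<6$, the same bound holds because at least one round is necessary.

Multiplying both bounds by $\tau+t$ proves the claim. $\square$
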